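# An anomalous mean-field limit for the adjoint of a planar Coulomb crowd guided by a few external agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjoint-based control of a large crowd relies on the particle adjoint converging to the adjoint of the Vlasov equation. We determine the actual limit in the plane, without cutoff, for pair potentials $-\kappa\log|x|+W(x)$, where $W$ may have a cusp of Morse type. The agents act through a smooth potential and their control is fixed. The initial data are independent samples of an exponentially decaying density with bounded logarithmic derivatives.

On every finite time interval, the velocity multipliers (averaged over the particles) and the reduced gradient converge in probability at rate $N^{-1/2+\varepsilon}$. For $\kappa=0$ the limit is the Vlasov adjoint. For $\kappa\neq0$ the limit equation contains an additional explicit operator, local in space, although the cost still converges to the Vlasov cost. For centre-of-mass tracking on short horizons, under a mild nondegeneracy condition, this operator changes the gradient at every admissible control.

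## 1. Introduction

Burger, Pinnau, Roth, Totzeck and Tse [1] studied how a few agents can guide a crowd of $N$ interacting individuals. They derived adjoint systems for the particles and for the Vlasov limit, and formally identified the rescaled particle multipliers with derivatives of the Vlasov adjoint. This identification connects their descent algorithms on the two levels. Their computations use a Morse potential, whose Hessian is unbounded.

For regular forces the connection is well understood. Convergence of minimizers goes back to Fornasier and Solombrino [2]. Optimality systems in the limit were studied in [3] and, for $C_b^2$ forces, in [4]. Recent comparisons of particle and continuum gradients are [5, 6].

For singular forces, research has concentrated on the state equation [7, 8]. Feistl-Held and Pickl [9] treated the planar Coulomb force with cutoff $N^{-2}$, and Duerinckx and Jabin [10] derived the planar Vlasov–Poisson equation by duality. Convergence of the likelihood ratio between the particle law and the product law is established in [11] for a class of singular forces. The adjoint, however, contains the derivative of the force. For the Coulomb force this derivative is not locally integrable, and convergence of the states does not control it. We know of no earlier limit theorem for this adjoint.

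We prove such a theorem. It justifies the identification in [1] for Morse interactions among the individuals, and shows that the Coulomb singularity produces a different limit.

The mechanism can be seen in a single encounter. A straight flyby with relative velocity $w$ and signed impact parameter $b$ transfers the transverse impulse $\pi\kappa\operatorname{sign}(b)/(N|w|)$. Its derivative in $b$ is a point mass at $b=0$. The continuum linearization integrates over this point mass, whereas a typical particle trajectory never samples it. Related effects are known for empty beams in gravitational lensing [12] and for pathwise gradients of discontinuous simulations [13]. The influence of close encounters on $N$-body sensitivities is studied in [14].

The manuscript has the following structure. Section 2 introduces the control problems and Section 3 states the results. Section 4 removes the nonintegrable singularity by a change of unknowns. Section 5 estimates the state. Section 6 shows that the remaining effects of close encounters cannot accumulate on one particle. Sections 7 and 8 prove the two theorems, and Section 9 concludes.

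## 2. Microscopic and Mean-Field Control Problems

### 2.1. Microscopic Model

Fix $T>0$, a friction coefficient $\alpha\ge0$, and $M$ agents with given initial positions. Their velocities $u=(u_m)$ belong to
$$\mathcal U_{ad}=\{u\in L^2((0,T),\mathbb R^{2M}):|u_m(t)|\le u_{\max}\}.$$
The individuals have states $z_i=(x_i,v_i)\in\mathbb R^4$, collected in $Z=(z_i)$, and obey
$$
\dot x_i=v_i,\qquad \dot v_i=\frac1N\sum_{j\ne i}K(x_i-x_j)+E(t,x_i)-\alpha v_i,\qquad \dot d_m=u_m. \tag{2.1}
$$
Here $K=-\nabla\Phi_1$ and $E(t,x)=-\frac1M\sum_m\nabla\Phi_2(x-d_m(t))$. We assume:

**(A)** $\Phi_1(y)=-\kappa\log|y|+W(y)$ with $\kappa\in\mathbb R$. The function $W\in C^2(\mathbb R^2\setminus\{0\})$ is even, with $|\nabla W|\le C$ and $|\nabla^2W(y)|\le C(1+|y|^{-1})$. The potential $\Phi_2$ is smooth, with bounded derivatives of every positive order.

**(B)** The $z_i(0)$ are independent with a smooth density $0<f_0\le Ce^{-c|z|}$. Every derivative of $\log f_0$ of positive order is bounded.

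Assumption (A) allows either sign of $\kappa$ and includes the unregularized Morse potentials $W=R_1e^{-|y|/r_1}-A_1e^{-|y|/a_1}$.

### 2.2. Mean-Field Model

Put $\rho_t=\int f_t\,dv$ and $F=K*\rho+E$. The Vlasov equation is
$$
\mathcal Df=2\alpha f,\qquad \mathcal D=\partial_t+v\cdot\nabla_x+(F-\alpha v)\cdot\nabla_v. \tag{2.2}
$$
On functions of $(t,z,z')$, the symbol $\mathcal D$ denotes differentiation along the characteristics in both variables.

*Remarks on well-posedness.* The classical planar theory [15] is unaffected by $E$ and $\alpha$. We recall its estimates. The inequalities
$$\|F\|_\infty\le C(1+\|\rho\|_\infty^{1/2}),\qquad \|\rho_t\|_\infty\le C\Big(1+\int_0^t\|F\|_\infty\Big)^2$$
bound the force. The inequality $\|\nabla F\|_\infty\le C\log(2+\|\nabla\rho\|_\infty)$ then bounds the first derivatives of the flow, and higher derivatives satisfy linear Gronwall inequalities.

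Thus the solution is global, all spatial derivatives of $F$ are bounded, and $f_t$ satisfies the bounds in (B). These bounds are uniform over $\mathcal U_{ad}$ and bounded time intervals. We extend $u$ by zero after $T$.

### 2.3. The Cost Functionals

Let $\mathsf m(\mu)$ and $\mathsf V(\mu)$ be the spatial mean and variance of a measure $\mu$. For fixed $\bar V$, $x_{\rm des}$ and weights $\sigma_i\ge0$, consider the cost of [1],
$$
\frac1T\int_0^T\frac{\sigma_1}4|\mathsf V(\mu_t)-\bar V|^2+\frac{\sigma_2}2|\mathsf m(\mu_t)-x_{\rm des}|^2+\frac{\sigma_3}{2M}|u|^2\,dt .
$$
We call it $\hat J_N(u)$ when $\mu_t$ is the empirical measure $\mu_t^N$, and $\hat J_\infty(u)$ when $\mu_t=f_t$. Its derivative in the positions involves
$$q[\mu](x)=\sigma_1(\mathsf V(\mu)-\bar V)(x-\mathsf m(\mu))+\sigma_2(\mathsf m(\mu)-x_{\rm des}).$$
We abbreviate $q^N=q[\mu^N_t]$ and $q=q[f_t]$.

## 3. Adjoint Systems and Their Limit

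### 3.1. The Microscopic Adjoint

If (2.1) has no collision on $[0,T]$, then $\hat J_N$ is differentiable at $u$. The multipliers of the velocity equations, rescaled by $N$, solve
$$
\ddot s_i-\alpha\dot s_i=\frac1N\sum_{j\ne i}\nabla K(x_i-x_j)(s_i-s_j)+\nabla E(t,x_i)s_i+q^N(x_i),\qquad s_i(T)=\dot s_i(T)=0. \tag{3.1}
$$
Testing the linearization of (2.1) with $s_i$ gives
$$
(\nabla\hat J_N(u))_m(t)=\frac1{MT}\Big(\sigma_3u_m(t)+\int_t^T\frac1N\sum_i\nabla^2\Phi_2(x_i-d_m)s_i\,dt'\Big). \tag{3.2}
$$
For a vector field $\xi(t,z)$, let $\mathfrak g[\xi]$ denote the right-hand side with the average over $i$ replaced by $\int\nabla^2\Phi_2(x-d_m)\xi f\,dz$.

### 3.2. The Mean-Field Adjoint and Its Correction

Let $\Pi_w$ be the orthogonal projection onto $w^\perp$. Define
$$
\mathcal L\xi=(\nabla F)\xi-\nabla K*\int\xi f\,dv,\qquad
\mathcal A\xi(x,v)=\int\Pi_{v-v'}\big(\xi(x,v)-\xi(x,v')\big)f(x,v')\,dv',
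$$
where $\nabla K$ in the convolution is the distributional derivative. Up to the sign convention, the velocity gradient $s^{\rm mf}$ of the scalar adjoint in [1] solves
$$
\mathcal D^2s^{\rm mf}-\alpha\mathcal Ds^{\rm mf}=\mathcal Ls^{\rm mf}+q. \tag{3.3}
$$
The mean-field gradient of [1] is $\nabla\hat J_\infty(u):=\mathfrak g[s^{\rm mf}]$. The corrected equation is
$$
\mathcal D^2s-\alpha\mathcal Ds=\mathcal Ls-2\pi\kappa\,\mathcal As+q. \tag{3.4}
$$
In both equations, the unknown and its $\mathcal D$-derivative vanish at $T$.

Write $\langle z\rangle=1+|z|$, and let $\mathcal X$ be the space of $C^1$ vector fields with finite norm $\sup(|\xi|+|\nabla\xi|)/\langle z\rangle$. By Lemma 4.1 below, each equation has a unique solution which, together with its $\mathcal D$-derivative, is bounded in $\mathcal X$.

### 3.3. Limit of the Reduced Gradient

**Theorem 3.1.** *Assume (A) and (B). Fix $T>0$, a deterministic $u\in\mathcal U_{ad}$ and $\varepsilon>0$, and let $s$ solve (3.4). With probability tending to one, (2.1) has no collision on $[0,T]$ and*
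$$
|\hat J_N(u)-\hat J_\infty(u)|+\frac1N\sum_i\sup_{t\le T}|s_i(t)-s(t,z_i(t))|+\|\nabla\hat J_N(u)-\mathfrak g[s]\|_{L^\infty(0,T)}\le N^{-1/2+\varepsilon}.
$$

For $\kappa=0$ we have $\mathfrak g[s]=\nabla\hat J_\infty(u)$. The next result shows that the correction is visible in the gradient when $\kappa\ne0$.

**Theorem 3.2.** *Assume (A), (B), $\kappa\ne0$ and $\sigma_1=0$. Put $q_0=\sigma_2(\mathsf m(f_0)-x_{\rm des})$ and suppose that $\nabla E(0,\cdot)q_0\not\equiv0$. Let $\mathbf h$ be the constant direction with $\mathbf h_m=q_0$ for all $m$. There is $c_0>0$ such that, uniformly in $u\in\mathcal U_{ad}$,*
$$
\big(\mathfrak g[s]-\nabla\hat J_\infty(u),\mathbf h\big)_{L^2(0,T)}=-c_0\kappa T^9+O(T^{10})\qquad(T\to0).
$$
*Hence, for all sufficiently small $T$ and every admissible $u$, the limit of $\nabla\hat J_N(u)$ differs from $\nabla\hat J_\infty(u)$.*

## 4. A Normal Form for the Adjoint Systems

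For a pair of states write
$$\zeta=(y,w)=z-z',\qquad [\zeta]=\min(|\zeta|,1),\qquad b(\zeta)=1+\frac1{|y|[\zeta]}.$$
Subscripts $ij$ refer to the pair $(z_i,z_j)$. A matrix kernel $A$ defines the operators
$$
(A_N\xi)_i=\frac1N\sum_{j\ne i}A(z_i,z_j)(\xi_i-\xi_j),\qquad A_\infty\xi(z)=\int A(z,z')(\xi(z)-\xi(z'))f(z')\,dz'.
$$

Identify $\mathbb R^2$ with $\mathbb C$. The Coulomb force is $\kappa/\bar y$, and its derivative away from zero is $\xi\mapsto-\kappa\bar\xi/\bar y^2$. Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to one on $[0,\frac12]$ and zero on $[1,\infty)$. For $y\neq0$ define
$$
P(\zeta)\xi=\kappa\,\chi(|y|)\,\chi(|y|/|w|)\,\frac{\bar\xi}{\bar y\bar w},\qquad R=\nabla K-\mathcal DP .
$$
The derivatives in $R$ are taken pointwise.

Where the cutoffs equal one, $w\cdot\nabla_yP$ cancels the Coulomb part of $\nabla K$. Elsewhere $|y|\ge c[\zeta]$. Since $|\mathcal Dw|\le C|\zeta|$, it follows that
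$$
|P|+|R|\le Cb(\zeta),\qquad |\nabla_wP|\le Cb(\zeta)/[\zeta]. \tag{4.1}
$$

Introduce the force fluctuation and the associated kernel,
$$G_i=\frac1N\sum_{j\ne i}K(y_{ij})-K*\rho(x_i),\qquad \Gamma_{ij}=(G_i-G_j)\cdot\nabla_wP(\zeta_{ij}).$$
With $\mathbf s=(s_i)$ and $\mathbf p=\dot{\mathbf s}-P_N\mathbf s$, equation (3.1) becomes exactly
$$
\dot{\mathbf s}=\mathbf p+P_N\mathbf s,\qquad
\dot{\mathbf p}=(\alpha-P_N)(\mathbf p+P_N\mathbf s)+(R_N-\Gamma_N+\nabla E)\mathbf s+q^N. \tag{4.2}
$$

**Lemma 4.1.** *Equation (3.4) is equivalent to*
$$
\mathcal Ds=p+P_\infty s,\qquad \mathcal Dp=(\alpha-P_\infty)(p+P_\infty s)+(R_\infty+\nabla E)s+q, \tag{4.3}
$$
*with zero terminal data. Equation (3.3) is obtained by adding $2\pi\kappa\mathcal A$ to $R_\infty$. Both systems have unique solutions bounded in $\mathcal X^2$.*

*Proof.* Let $\theta_\epsilon=1-\chi(|y|/\epsilon)$. Since the measure $f\,dz$ is transported by the characteristics,
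$$
\mathcal D\big((\theta_\epsilon P)_\infty\xi\big)-(\theta_\epsilon P)_\infty\mathcal D\xi+(\theta_\epsilon R)_\infty\xi
=(\theta_\epsilon\nabla K)_\infty\xi+\big((w\cdot\nabla\theta_\epsilon)P\big)_\infty\xi .
$$
In polar coordinates, $\int(w\cdot\nabla\theta_\epsilon)\,\bar y^{-1}dy=\pi w$. As $\epsilon\to0$, the kernel on the right therefore tends to
$$\xi\mapsto\mathrm{p.v.}\nabla K\,\xi+\pi\kappa\,\delta_0(y)\,(w/\bar w)\bar\xi .$$
The distributional derivative of $K$ is $\mathrm{p.v.}\nabla K+\pi\kappa\delta_0\,\mathrm{Id}$, and $\xi-(w/\bar w)\bar\xi=2\Pi_w\xi$. Consequently
$$
\mathcal D(P_\infty\xi)-P_\infty\mathcal D\xi+(R_\infty+\nabla E)\xi=\mathcal L\xi-2\pi\kappa\mathcal A\xi,
$$
which gives both equivalences.

The operators $P_\infty$, $R_\infty$ and $\mathcal A$ are bounded on $\mathcal X$. To see this, substitute $z'=z-\zeta$ and differentiate at fixed $\zeta$. One has $|\nabla f|\le Cf$, and the derivative of $R$ at fixed $\zeta$ is again $O(b)$. Composition with the characteristic flow is also bounded on $\mathcal X$. Volterra iteration along characteristics finishes the proof. ∎

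## 5. Estimates for the State System

Put $\lambda=\log N$, and take $N$ large. Probability and expectation under $f_t^{\otimes N}$ are denoted by $\mathbb P_t$ and $\mathbb E_t$. Norms of kernels refer to $f_t\otimes f_t$. We use Bernstein's inequality and the von Bahr–Esseen inequality [16]: real martingale differences satisfy $\mathbb E|\sum X_j|^p\le2\sum\mathbb E|X_j|^p$ for $1\le p\le2$.

### 5.1. Comparison with Independent Particles

Let $S=\nabla_v\log f$ and, up to the first collision,
$$L_t=-\int_0^t\sum_iS(z_i)\cdot G_i\,dt'.$$
By (2.2), $f_0^{\otimes N}(Z_0)=e^{L_t-2\alpha Nt}f_t^{\otimes N}(Z_t)$. The particle flow is injective with Jacobian $e^{-2\alpha Nt}$. Let $T_\Lambda$ be the minimum of $T$, the first collision time and the first time $L_t=\Lambda$. A change of variables gives, for $\Psi\ge0$,
$$
\mathbb E[\mathbf 1_{t<T_\Lambda}\Psi(Z_t)]\le e^\Lambda\,\mathbb E_t\Psi . \tag{5.1}
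$$

The next proposition is close in content to [11], and it uses the cancellation underlying [17]. We include a proof because we need friction, moving agents and a supremum in time.

**Proposition 5.1.** *The probability that $L$ reaches $\Lambda$ in $[0,T]$ before a collision tends to zero if first $N\to\infty$ and then $\Lambda\to\infty$.*

*Proof.* **Step 1: quadratic statistics.** For a symmetric kernel $\psi$, let $\psi^\circ$ be its centring in both variables, and set $Q[\psi]=\frac1N\sum_{i\ne j}\psi^\circ(z_i,z_j)$. Then $\mathbb E_tQ[\psi]^2\le2\|\psi\|_2^2$.

Let $\Lambda$ be an even integer and $\psi\in L^\Lambda$. In the expansion of $\mathbb E_tQ[\psi]^\Lambda$, terms in which an index occurs only once vanish. There are at most $(2\Lambda)^\Lambda$ patterns in which every index occurs twice, and each contributes at most $\|\psi\|_2^\Lambda$. The other patterns contribute $O(1/N)$. By (5.1),
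$$
\|\mathbf 1_{t<T_\Lambda}Q[\psi](Z_t)\|_{L^\Lambda(\mathbb P)}\le C\Lambda\|\psi\|_2+o(1). \tag{5.2}
$$

Decompose $K=\sum_{n\ge0}K^{(n)}$ into odd pieces, with $K^{(0)}$ bounded and $K^{(n)}$ supported where $|y|\asymp\ell:=2^{-n}$ for $n\geq1$. Put $\varphi_n=\frac12(S(z)-S(z'))\cdot K^{(n)}(y)$. Then $\|\varphi_n\|_2\le C$. Since $\int Sf\,dv=0$,
$$-\dot L=\sum_{n\ge0}Q[\varphi_n]+O(1).$$

**Step 2: averaging along free flight.** For $n\ge1$ let $h=\ell^{3/4}$ and
$$\psi_n=-\tfrac12(S(z)-S(z'))\cdot\int_0^h(1-t'/h)K^{(n)}(y+t'w)\,dt',\qquad \vartheta=\nabla_v\psi_n^\circ .$$
Applying $w\cdot\nabla_y$ to the integral gives $-K^{(n)}(y)+h^{-1}\int_0^hK^{(n)}(y+t'w)\,dt'$. The last term is bounded by $C/(h|w|)$ and has $L^1(dy)$ norm at most $C\ell$. Its squared $L^2(dy)$ norm is thus at most $C\ell^{1/4}/|w|$.

The $w$-derivative of the integral has $L^2(dy)$ norm at most $Ch^2/\ell$, and $S,\nabla S,\mathcal DS$ are bounded. Therefore
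$$
\|\psi_n\|_2\le C\ell^{3/4},\quad \|\mathcal D\psi_n-\varphi_n\|_2\le C\ell^{1/8},\quad \sup_z\|\vartheta(z,\cdot)\|_2\le C\ell^{1/2},\quad\|\vartheta\|_\infty\le C\ell^{-1/2}.
$$
Centring commutes with $\mathcal D$, so
$$\frac d{dt}Q[\psi_n]=Q[\mathcal D\psi_n]+\frac2N\sum_{i\ne j}G_i\cdot\vartheta(z_i,z_j).$$
Insert $NG_i=\sum_{k\ne i}K^\circ(z_i,z_k)-K*\rho(x_i)$, where $K^\circ(z,z')=K(y)-K*\rho(x)$. The last sum splits into three parts.

- The terms with $k=j$, together with those containing $K*\rho(x_i)$, form an average over pairs. Hölder's inequality with exponents $3/2$ and $3$ bounds the $L^1$ norm of their kernel by $C\ell^{1/6}$. The law of large numbers applies to this average.
- For distinct $i,j,k$, averaging in $z_i$ gives the kernel $\int\vartheta(z,z_j)\cdot K^\circ(z,z_k)f\,dz$. It is bounded and doubly centred. Its $L^2$ norm is at most $C\ell^{1/2}$, by Cauchy–Schwarz with weight $|K^\circ|f$.
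- The remaining three-variable kernel is centred in each variable and has $L^{7/4}$ norm at most $C\ell^{1/2}$. Three applications of the von Bahr–Esseen inequality bound its contribution in $L^{7/4}$ by $CN^{12/7-2}\ell^{1/2}$.

We obtain
$$Q[\varphi_n]=\frac d{dt}Q[\psi_n]+Q[\tilde\psi_n]+r_n,$$
where $\|\tilde\psi_n\|_2+\mathbb E_t|r_n|\le C\ell^{1/8}$. For fixed $n$, the kernels $\varphi_n,\psi_n,\tilde\psi_n$ have bounded moments of all orders, and $\mathbb E_t(|r_n|-C\ell^{1/8})_+\to0$.

**Step 3: iteration in time.** Let $Y_n(t)=\int_0^tQ[\varphi_n]$, extended by zero to $t<0$. Comparing $Y_n(t)$ with its mean over $[t-h,t]$ gives
$$
\sup|Y_n|\le |Q[\psi_n](0)|+h^{-1/2}\|Q[\psi_n]\|_{L^2}+h^{1/2}\|Q[\varphi_n]\|_{L^2}+\|Q[\tilde\psi_n]\|_{L^1}+\|r_n\|_{L^1},
$$
with the supremum and norms taken over $[0,T_\Lambda)$. The expectation is at most $Ce^\Lambda2^{-n/8}$ for every $N$, so the tail of the sum over $n$ is uniformly negligible. For fixed $n$, (5.2) bounds the right-hand side by a variable of $L^\Lambda$ norm $C\Lambda2^{-n/8}$ plus a term tending to zero in probability.

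On a time interval of length $\Delta$, use this estimate for $n>n_1$ and use (5.2) directly for $n\le n_1$. Apart from terms negligible in probability, the oscillation of $L$ before $T_\Lambda$ is bounded by a variable of $L^\Lambda$ norm $C\Lambda(n_1\Delta+2^{-n_1/8})$.

Choose $n_1$ and then $\Delta$, independently of $\Lambda$, so that this norm is at most $\Lambda/8$. The oscillation then reaches $\Lambda/2$ with limiting probability at most $2^{-\Lambda}$. Apply this on the $k$-th interval of length $\Delta$ with level $2^k\Lambda$. It follows that $L<2^{\lceil T/\Delta\rceil}\Lambda$ throughout, except with limiting probability at most $\sum_{k\ge1}2^{-2^k\Lambda}$. ∎

### 5.2. Separation of Pairs

For dyadic $\ell,\omega\le1$, a pair belongs to the *class* $(\ell,\omega)$ if $\ell/2<|y|\le\ell$ and $\omega/2<[\zeta]\le\omega$. Nonempty classes have $\ell\le\omega$. For fixed $z$, the class has measure at most $C\ell^2\omega^2$ under $\langle z'\rangle^2f_t\,dz'$. On it $b\le C/(\ell\omega)$, while $b\le2$ if $|y|>1$. Summation gives, uniformly in $z$,
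$$
b\in L^p\ (p<2),\qquad b/[\zeta]\in L^p\ (p<4/3),\qquad \int_{b>r}f_t\,dz'\le Cr^{-2}\log r\quad(r\ge2). \tag{5.3}
$$

Put $G_i^{(j)}=G_i-K(y_{ij})/N$. Split $K$ at distance $N^{-1/2}$, and use a variance bound outside and the von Bahr–Esseen inequality inside. This yields
$$
\mathbb E_t\big[|G_i^{(j)}|^{3/2}\mid z_i,z_j\big]^{2/3}\le C(\lambda/N)^{1/2}. \tag{5.4}
$$

Set $\varpi=|y|[\zeta]^3$, $\varpi_N=N^{-2}\lambda^{-4}$ and
$$\mathcal O=\{Z:\ |z_i|<\lambda^2,\ \varpi_{ij}>\varpi_N\text{ for all }i\ne j\}.$$
On $\mathcal O$ we have $[\zeta_{ij}]\ge N^{-1/2}/\lambda$, and only $O(\lambda^2)$ classes occur.

**Lemma 5.2.** *For fixed $\Lambda$, the probability of leaving $\mathcal O$ by time $T_\Lambda$ tends to zero.*

*Proof.* Initially, some $\varpi_{ij}\le2\varpi_N$ with probability at most $CN^2\varpi_N$. Along the flow,
$$\Big|\frac d{dt}\log\varpi_{ij}\Big|\le\frac{|w_{ij}|}{|y_{ij}|}+C+\frac{3(|G_i|+|G_j|)}{[\zeta_{ij}]}.$$
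On the shell $\varpi_N\le\varpi\le2\varpi_N$, (5.4) bounds the conditional $\mathbb P_t$-mean of the right-hand side by $C\lambda^2|\zeta|/|y|$. The integral of $|\zeta|/|y|$ over the shell is $O(\lambda\varpi_N)$. A crossing changes $\log\varpi$ by $\log 2$. By (5.1), some pair crosses with probability at most $Ce^\Lambda N^2\lambda^3\varpi_N\to0$.

The same argument for the shell $\lambda^2-1\le|z_i|\le\lambda^2$ gives the bound $Ce^\Lambda Ne^{-c\lambda^2}$. ∎

From now on $\Lambda$ is fixed, and $T_*$ is the minimum of $T_\Lambda$ and the exit time from $\mathcal O$. A collision cannot precede that exit. By taking $\Lambda$ large, the limiting probability of any stop in $[0,T]$ can be made arbitrarily small.

## 6. Distribution of Close Encounters

Let $b_{ij}=b(\zeta_{ij})/N$. The most singular coefficients in (4.2) have size $b_{ij}^2$. Each class contributes at most $C$ to $\mathbb E_t\sum_{i\ne j}b_{ij}^2$, so
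$$\mathbb E_t\Big[\mathbf 1_{\mathcal O}\sum_{i\ne j}b_{ij}^2\Big]\le C\lambda^2. \tag{6.1}$$
For a second order equation, a coefficient of size $\lambda^2$ permits growth by a power of $N$. The next proposition removes this loss.

**Proposition 6.1.** *Fix a small $\eta>0$. On $[0,T_*)$ there is a decomposition $\sum_{j\ne i}b_{ij}^2=c_i'+c_i''$ into nonnegative functions such that*
$$
\mathbb P\Big(\max_i\int_0^{T_*}c_i'\,dt>1\Big)\to0,\qquad \limsup_{N\to\infty}\lambda^{-2}\,\mathbb E\int_0^{T_*}\sum_ic_i''\,dt\le Ce^\Lambda\eta .
$$
*The constant $C$ is independent of $\eta$.*

*Proof.* Put $\tau=N^{-\eta}$, $r_0=N^{-1/2}$ and $\nu=r_0\tau^{-1/4}$. We predict the motion on windows $I=[t_0,t_0+\tau]$ from the configuration at $t_0$. Define
$$\omega_{ij}=|w_{ij}(t_0)|+\nu,\qquad \epsilon_{ij}=\frac1{N\omega_{ij}}\le\tau^{1/2}\omega_{ij}.$$
Sorting encounters by distance and relative speed follows [7, 9].

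**Step 1: geometry.** Let $x_i^0$ be the Vlasov characteristic starting from $z_i(t_0)$. Call a family of paths with the same initial positions *tame* if their velocities differ from $\dot x_i^0$ by at most $\nu$. Since $F$ is Lipschitz, a family that is tame on an initial subinterval of $I$ satisfies there
$$
|\dot y_{ij}-w_{ij}(t_0)|\le C(\nu+\tau\omega_{ij}+\tau\min|y_{ij}|). \tag{6.2}
$$
For a sufficiently large constant $C_0$ it follows that
$$
|\{t:|y_{ij}(t)|\le r\}|\le Cr/\omega_{ij}\qquad\text{if }\omega_{ij}\ge C_0\nu. \tag{6.3}
$$
Indeed, this is trivial for $r\ge\tau\omega_{ij}$. Otherwise, if the set is nonempty, the component of $\dot y_{ij}$ along $w_{ij}(t_0)$ is at least $\omega_{ij}/2$.

As long as the true paths are tame and $t<T_*$, they satisfy
$$
\frac1N\int\frac{dt}{|y_{ij}|}\le C\lambda^4\epsilon_{ij}. \tag{6.4}
$$
For $\omega_{ij}\ge C_0\nu$, use (6.3) and $|y_{ij}|>\varpi_N$. For the other pairs, (6.2) and the definition of $\mathcal O$ give $|y_{ij}|\ge c\varpi_N\nu^{-3}$. This implies (6.4), because $\tau N^2\nu^4=1$.

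**Step 2: the true paths are tame.** There is an event $\mathcal E$, with probability tending to one, on which for all $i$ and $t<T_*$
$$
\#\{j:|y_{ij}|\le2r_0\}\le\lambda^2,\qquad |G_i|\le\lambda^2r_0+\frac CN\sum_{j\neq i:\,|y_{ij}|\le r_0}\frac1{|y_{ij}|}. \tag{6.5}
$$
To obtain it, apply Bernstein's inequality to the number of particles within $3r_0$ and to the force smoothly cut off at $r_0$. The failure probabilities are $O(e^{-c\lambda^2})$. Use (5.1) on a time grid of mesh $N^{-3}$, and pass to intermediate times using $|v_i|\le\lambda^2$.

On $\mathcal E$, consider an initial part of $I\cap[0,T_*)$ where the true paths are tame. A particle $j$ that comes within $r_0$ of $i$ either starts within $2r_0$, or spends time at least $cr_0/\omega_{ij}$ there, by (6.2). The sum of $1/\omega_{ij}$ over these particles is thus at most $C\lambda^2(\nu^{-1}+\tau/r_0)$. From (6.4) and (6.5),
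$$|\dot x_i-\dot x_i^0|\le C\int|G_i|\,dt\le C\lambda^6\tau^{1/2}\nu<\nu/2.$$
By continuity the true paths are tame on all of $I\cap[0,T_*)$, for every $t_0<T_*$.

**Step 3: predicted paths.** Put $K_{ij}(y)=K(y)(1-\chi(|y|/\epsilon_{ij}))$, and let $\operatorname{Proj}_\nu$ be the projection onto the ball of radius $\nu$. Starting from the same positions, define recursively on $I$
$$
\dot x_i^{k+1}(t)=\dot x_i^0(t)+\operatorname{Proj}_\nu\int_{t_0}^te^{-\alpha(t-t')}\Big[\frac1N\sum_{j\ne i}K_{ij}(y_{ij}^k)+E(x_i^k)-F(x_i^0)\Big]dt'.
$$
All these families are tame. On $\mathcal E$, the true paths satisfy the corresponding fixed point equation with $K$ in place of $K_{ij}$. Set
$$a_{ij}^k=\frac1N\int_I\big(1+(|y_{ij}^k|+\epsilon_{ij})^{-2}\big)dt.$$
Then $a_{ij}^k\le C$. This follows from (6.3) when $\omega_{ij}\ge C_0\nu$, and from $\tau N\nu^2\le1$ otherwise.

Suppose that $\epsilon_{ij}\le r\le C\tau^{1/2}\omega_{ij}$ and $\min_I|y_{ij}^k|\le2r$. By (6.2), the pair stays within $3r$ for time at least $c\tau^{1/2}r/\omega_{ij}$. Hence
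$$\epsilon_{ij}\le C\tau^{-1/2}r\,a_{ij}^k. \tag{6.6}$$

On $\mathcal E$ let $\delta_i^k=\sup_{I\cap[0,T_*)}|x_i-x_i^k|\le2\nu\tau$. We estimate $N^{-1}\int|K(y_{ij})-K_{ij}(y^k_{ij})|\,dt$ using $r=\delta_i^k+\delta_j^k+\epsilon_{ij}$. The times with $|y_{ij}^k|>2r$ contribute at most $Cra_{ij}^k$, by the mean value theorem. The other times, if there are any, contribute at most $C\lambda^4\epsilon_{ij}+Cra_{ij}^k$ by (6.4), and then (6.6) applies. The external force can be absorbed because $a_{ij}^k\ge\tau/N$. A further time integration gives
$$
\delta_i^{k+1}\le C\lambda^4\tau^{1/2}\sum_{j\ne i}a_{ij}^k(\delta_i^k+\delta_j^k+\epsilon_{ij}). \tag{6.7}
$$

**Step 4: statistics with one pair fixed.** Work under $\mathbb P_{t_0}$, conditionally on arbitrary $z_1,z_2$ of norm at most $\lambda^2$. Given also the velocities, the other positions are independent. Their densities are uniformly bounded, since $\log f$ is Lipschitz. Let
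$$\mathcal G_k=\Big\{\max_i|v_i|\le\lambda^2,\ \max_i\sum_{j\ne i}a_{ij}^l\le\tau^{-1/4}\text{ for all }l<k\Big\}.$$

Consider two configurations in $\mathcal G_k$ with equal velocities and positions differing by at most $\Delta$. We have
$$|K_{ij}(y)-K_{ij}(y')|\le C|y-y'|\big(1+(|y|+\epsilon_{ij})^{-2}+(|y'|+\epsilon_{ij})^{-2}\big).$$
By induction on $l\le k$, their displacements $x_i^l(t)-x_i(t_0)$ differ by at most $C\tau^{3/4}\Delta$.

Now take a rooted forest with $m$ edges, in which $1$ and $2$ occur only as roots. Give each edge $e$ a level $l_e\le k$ and a time $t_e\in I$. Fix everything except the positions of the $m$ non-root vertices. On $\mathcal G_k$, the map from these positions to $(y_e^{l_e}(t_e))_e$ is a linear isomorphism plus a $C\tau^{3/4}$-Lipschitz map. Its inverse is therefore $C_m$-Lipschitz, and these relative positions, restricted to $\mathcal G_k$, have joint density at most $C_m$.

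Bound each integrand in $a_e^{l_e}$ by $2+\mathbf 1_{|y|\le1}(|y|+\epsilon_e)^{-2}$, expand the product, and apply the density bound to each subforest. This gives
$$
\mathbb E_{t_0}\Big[\mathbf 1_{\mathcal G_k}\prod_ea_e^{l_e}\ \Big|\ z_1,z_2,(v_i)_i\Big]\le C_m(\lambda/N)^m. \tag{6.8}
$$

Apply (6.8) to stars, bounding repeated edges and edges to the leaves $1,2$ by $C$. On $\mathcal G_k$, the $p$-th moment of each row sum of $a^k$ is then at most $C_p\lambda^p$. Taking $p>8/\eta$ and a union bound shows that $\mathcal G_k\setminus\mathcal G_{k+1}$ has conditional probability $o(1)$. Thus, for $n=\lceil5/\eta\rceil$, the conditional probability of $\mathcal G_{n+1}$ tends to one.

Write $(\mathsf A^k\delta)_i=\sum_ja_{ij}^k(\delta_i+\delta_j)$, and set
$$
\gamma_i^k=\sum_{j:\{i,j\}\ne\{1,2\}}a_{ij}^k\epsilon_{ij},\qquad \hat\delta=\sum_{k<n}\mathsf A^{n-1}\cdots\mathsf A^{k+1}\gamma^k,\qquad \Xi=(\mathsf A^n\hat\delta)_1.
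$$
Each term of $\Xi$ is a product over at most $n+1$ successively adjacent edges starting at $1$, multiplied by $\epsilon_{ij}$ for the last edge. Keep the edge by which each vertex other than $1,2$ first appears, and bound the other factors $a_e$ by $C$. The retained edges form a forest of the above type.

There are at most $C_nN^m$ terms with $m$ such vertices. Also, $\epsilon_{ij}$ has conditional mean at most $C/N$ when $\{i,j\}\ne\{1,2\}$, because the velocity density is bounded. Thus (6.8) yields
$$\mathbb E_{t_0}[\mathbf 1_{\mathcal G_{n+1}}\Xi\mid z_1,z_2]\le C_n\lambda^{n+1}/N.$$

Call the configuration *good for $(1,2)$* if it lies in $\mathcal G_{n+1}$ and $N\Xi\le\tau^{-1/4}$. Its conditional probability of being good tends to one, uniformly in $t_0,z_1,z_2$. Define goodness for other ordered pairs by relabelling.

**Step 5: counting encounters.** Call a class *regular* if
$$\omega<1,\qquad \ell\le\tau\omega,\qquad N^2\ell\omega^3\ge\tau^{-8}.$$
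Then $N\omega^2\ge\tau^{-4}$. Among the classes occurring in $\mathcal O$, at most $C\eta\lambda^2+o(\lambda^2)$ are not regular.

Suppose that $\mathcal E$ holds, that $(1,2)$ lies in a regular class at $t_0<T_*$, and that $Z_{t_0}$ is good for $(1,2)$. The linear part of (6.7) has norm at most $\tau^{1/5}$ in the maximum norm. Iteration gives
$$\delta_i^n\le N^{-1}+\epsilon_{12}+\hat\delta_i .$$

If $(1,j)$ belongs to the same class at some time of $I\cap[0,T_*)$, then $\omega_{1j}\asymp\omega$ by (6.2). In particular $\epsilon_{12}\le C/(N\omega)$. Apply (6.6) with $r=\ell+\delta_1^n+\delta_j^n+\epsilon_{1j}$ and sum over these $j$. Their number is at most
$$C\tau^{-3/4}(N\omega\ell+1)+C\tau^{-1/2}N\omega\,\Xi\le C\tau^{-3/4}(N\omega\ell+1).$$
By (6.3), each spends time at most $C\ell/\omega$ in the class. The contribution of the class to $\int_{I\cap[0,T_*)}\sum_jb_{1j}^2\,dt$ is therefore at most
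$$
C\tau^{-3/4}\Big(\frac1{N\omega^2}+\frac1{N^2\ell\omega^3}\Big)\le\tau^2. \tag{6.9}
$$

Let $c_i'(t)$ consist of the terms $b_{ij}^2$ for which the class is regular and $Z_t$ is good for $(i,j)$. Divide $[0,T]$ into intervals of length at most $\tau$. In each interval, (6.9) can be started at any time when the class contributes to $c_i'$. Hence on $\mathcal E$,
$$\int_0^{T_*}c_i'\,dt\le C\lambda^2(T/\tau+1)\tau^2\le1.$$

It remains to estimate $c_i''$. By (5.1), each irregular class contributes at most $Ce^\Lambda$ to $\mathbb E\int\sum_ic_i''$. Each regular class contributes $o(1)$, uniformly, by Step 4. Pairs with $|y|>1$ contribute $O(1)$ in total. Summation proves the proposition. ∎

## 7. Convergence of the Multipliers

We use the norm $\|\xi\|=\frac1N\sum_i|\xi_i|$. A block matrix acts on it through the column sums of the norms of its entries. Put $\beta=1+\max_i\sum_{j\ne i}b_{ij}$. By (4.1), the column sums of $P_N$ and $R_N$ are at most $C\beta$.

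**Lemma 7.1.** *On $\mathcal O$, the $j$-th column sums of $P_N^2$ and $\Gamma_N$ are at most $C\sum_{k\ne j}b_{jk}^2+H$, where $H\ge\beta$ and*
$$\mathbb E_t[\mathbf 1_{\mathcal O}\beta]\le C\lambda^{1/2},\qquad \mathbb E_t[\mathbf 1_{\mathcal O}\beta^2]\le C\lambda^2,\qquad \mathbb E_t[\mathbf 1_{\mathcal O}H]\le C\lambda .$$

*Proof.* Put $\tilde b_{ij}=b_{ij}/[\zeta_{ij}]$. Fix a large $A$. Outside an event of probability $O(N^{-A})$, every row of $(b_{ij})$ and of $(\tilde b_{ij})$ has the following two properties:

- Its entries below $\lambda^{-2}$ have bounded sum. This follows from Bernstein's inequality, conditionally on $z_i$.
- It has at most $C_A$ other entries. Indeed, by (5.3), each entry exceeds $\lambda^{-2}$ with conditional probability at most $C(\lambda^2/N)^{5/4}$.

All quantities considered are polynomially bounded on $\mathcal O$, so the exceptional event can be absorbed in $H$ and neglected in expectations. Off that event,
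$$
\sum_kb_{jk}\xi_k\le C\big(\max_k\xi_k+\max_kb_{jk}\xi_k\big)\qquad(\xi_k\ge0), \tag{7.1}
$$
and likewise for $\tilde b$.

In particular $\beta\le C(1+\max b_{ij})$. The bound for $\beta^2$ follows from (6.1). The bound for $\beta$ follows from $\mathbb P_t(\max b_{ij}>r)\le Cr^{-2}\log(Nr)$ for $r\ge1$.

Next, $|G_j|\le C\beta$ and $\tilde b_{jk}|G_j|\le\tilde b_{jk}|G_j^{(k)}|+Cb_{jk}^2$. Applying (7.1) twice to $P_N^2$ and once to $\Gamma_N$ proves the column bounds with
$$H=C\Big(\beta+\max_{j,k,l\text{ distinct}}b_{jk}b_{kl}+\max_{j\ne k}\tilde b_{jk}|G_j^{(k)}|\Big).$$
Estimate each maximum by the sum of the $3/2$-th powers. The first sum has bounded expectation by (5.3). For the second, summation over classes gives
$$\int_{[\zeta]\ge N^{-1/2}/\lambda}(b/[\zeta])^{3/2}f\,dz'\le CN^{1/4}\lambda^{1/2}.$$
Together with (5.4), this bounds its expectation on $\mathcal O$ by $C\lambda^{5/4}$. Hence $\mathbb E_t[\mathbf 1_{\mathcal O}H]\le C\lambda^{5/6}$. ∎

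*Proof of Theorem 3.1.* Let $e_i=s_i-s(t,z_i)$ and $\tilde e_i=p_i-p(t,z_i)$. Subtracting (4.3) from (4.2) gives
$$
\dot e=\tilde e+P_Ne+\mathfrak r_1,\qquad \dot{\tilde e}=(\alpha-P_N)(\tilde e+P_Ne)+(R_N-\Gamma_N+\nabla E)e+\mathfrak r_2,
$$
with zero terminal data. With all fields evaluated at the particles, the residuals are
$$
\begin{aligned}
\mathfrak r_1&=(P_N-P_\infty)s-G\cdot\nabla_vs,\\
\mathfrak r_2&=(\alpha-P_N)(P_N-P_\infty)s-(P_N-P_\infty)\mathcal Ds+(R_N-R_\infty)s-\Gamma_Ns-G\cdot\nabla_vp+q^N-q.
\end{aligned}
$$

**Consistency.** On $\mathcal O$, the kernels $A=P,R$ can be truncated to $\varpi>\varpi_N$ without changing $A_N$. Summation over classes gives
$$\int_{\varpi>\varpi_N}b^2\langle z'\rangle^2f\,dz'\le C\lambda^2,\qquad \int_{\varpi\le\varpi_N}b\,\langle z'\rangle f\,dz'\le C/N.$$
A conditional variance estimate therefore yields $\mathbb E_t[\mathbf 1_{\mathcal O}\|(A_N-A_\infty)\xi\|^2]\le\lambda^C/N$ for $\xi$ bounded in $\mathcal X$. The extra factor $P_N$ in $\mathfrak r_2$ is handled by Cauchy–Schwarz and the bound on $\beta^2$. Furthermore, on $\mathcal O$,
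$$\|\Gamma_Ns\|\le\frac{C\lambda^2}N\sum_{i\ne j}\big(\tilde b_{ij}|G_i^{(j)}|+b_{ij}^2\big),$$
which is controlled by (5.3), (5.4) and (6.1). The other terms involve only $G$ and empirical moments. By (5.1),
$$
\mathbb E\int_0^{T_*}(\|\mathfrak r_1\|+\|\mathfrak r_2\|)\,dt\le e^\Lambda\lambda^CN^{-1/2}. \tag{7.2}
$$

**Stability.** We weight positions and momenta differently, as in [8]. Suppose that no stop occurs. By Proposition 6.1, Lemma 7.1 and Markov's inequality, outside a further event of probability $Ce^\Lambda\eta^{1/2}+o(1)$,
$$
\max_i\int_0^Tc_i'\le1,\qquad \int_0^T\beta\le\lambda^{3/4},\qquad \int_0^T\tilde H\le\eta^{1/2}\lambda^2,\qquad \tilde H:=H+\sum_ic_i''.
$$
Put $\Omega=\eta^{1/4}\lambda$. For a small fixed $c$, partition $[0,T]$ into at most $C\Omega$ intervals $I=[t_1,t_2]$ with
$$|I|\le c/\Omega,\qquad \int_I\beta\le c,\qquad\int_I\tilde H\le\Omega.$$
Let $X=\frac1N\sum_i\sup_I|e_i|$, $Y=\frac1N\sum_i\sup_I|\tilde e_i|$ and $\mathfrak r_I=\int_I(\|\mathfrak r_1\|+\|\mathfrak r_2\|)$. Integrating the column bounds gives
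$$
X\le\|e(t_2)\|+cY/\Omega+CcX+\mathfrak r_I,\qquad Y\le\|\tilde e(t_2)\|+CcY+C\Omega X+\mathfrak r_I.
$$
For small $c$, it follows that
$$\Omega X+Y\le C\big(\Omega\|e(t_2)\|+\|\tilde e(t_2)\|+\Omega\,\mathfrak r_I\big).$$
Backward iteration yields
$$\frac1N\sum_i\sup_{[0,T]}|e_i|\le N^{C\eta^{1/4}}\int_0^T(\|\mathfrak r_1\|+\|\mathfrak r_2\|)\,dt,$$
where $C$ is independent of $\eta$ and $\Lambda$.

Given $\varepsilon$ and a tolerance for the failure probability, choose $\Lambda$ large and then $\eta$ small. Estimate (7.2) proves the assertion about the multipliers.

Finally, under $\mathbb P_t$, the empirical averages of $x$, $|x|^2$ and $\nabla^2\Phi_2(x-d_m)s(t,z)$ have mean error $O(N^{-1/2})$. Transfer these bounds by (5.1) and integrate in time. The assertions about the cost and the gradient (3.2) follow. ∎

## 8. The Gradient Defect on Short Horizons

*Proof of Theorem 3.2.* The direction $\mathbf h$ changes the external force by $\delta E=-t\,\nabla E\,q_0$. Let $\xi$ solve
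$$\mathcal D^2\xi+\alpha\mathcal D\xi=\mathcal L\xi+\delta E,\qquad \xi(0)=\mathcal D\xi(0)=0.$$
The proof of Lemma 4.1 applies to this equation too. In either time direction, Volterra iteration shows that a source of size $O(T^k)$ in $\mathcal X$ produces a solution of size $O(T^{k+2})$ in $\mathcal X$.

The operators $\mathcal L$ and $\mathcal A$ map bounded sets of $\mathcal X$ to functions bounded by $C\langle z\rangle$. They are symmetric for the pairing $(\cdot,\cdot)_f$ of $L^2(f_t)$. Pair (3.3) and (3.4) with $\xi$ and integrate twice along characteristics. This gives
$$
\big(\mathfrak g[s]-\nabla\hat J_\infty,\mathbf h\big)_{L^2}=\frac1T\int_0^T(s-s^{\rm mf},\delta E)_f\,dt
=-\frac{\pi\kappa}T\int_0^T\!\!\iiint\Pi_w(s-s')\cdot(\xi-\xi')\,ff'\,dx\,dv\,dv'\,dt. \tag{8.1}
$$
Here a prime on $s,\xi,f$ denotes evaluation at $(x,v')$, and $w=v-v'$.

Since $\sigma_1=0$, the source $q=q_0+O(T)$ is independent of $z$. Let $s_0(t)$ solve $\ddot s_0-\alpha\dot s_0=q$ with zero terminal data. Then $s_0=\frac12(T-t)^2q_0+O(T^3)$.

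We have $\mathcal Ls_0=\nabla E\,s_0$ and $\mathcal As_0=0$. Hence $s-s_0$ solves (3.4) with source $\nabla E\,s_0$, and is $O(T^4)$ in $\mathcal X$. Likewise $\xi=O(T^3)$. In the double time integrals representing $s-s_0$ and $\xi$, the terms containing $\mathcal L$ or $\mathcal A$ therefore contribute $O(T^6\langle z\rangle)$ and $O(T^5\langle z\rangle)$, respectively.

Let $B(x)$ be the Jacobian of $x\mapsto\nabla E(0,x)q_0$. The characteristic through $(t,x,v)$ has position $x+(t'-t)v+O(T^2\langle z\rangle)$ at time $t'$. Taylor expansion of the sources gives
$$
\begin{aligned}
s-s'&=\int_t^T(t'-t)^2\frac{(T-t')^2}2\,dt'\,Bw+O(T^6)=\frac{(T-t)^5}{60}Bw+O(T^6),\\
\xi-\xi'&=\int_0^t(t-t')^2t'\,dt'\,Bw+O(T^5)=\frac{t^4}{12}Bw+O(T^5).
\end{aligned}
$$
The remainders grow at most polynomially in $(x,v,v')$. Also $|f_t-f_0|\le CTe^{-c|z|}$. Since $\int_0^T(T-t)^5t^4dt=T^{10}/1260$, formula (8.1) gives the asserted expansion with
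$$c_0=\frac{\pi}{907200}\iiint|\Pi_wB(x)w|^2f_0(x,v)f_0(x,v')\,dx\,dv\,dv'.$$

Suppose that $c_0=0$. Positivity of $f_0$ then forces $B(x)=\phi(x)\mathrm{Id}$ for a scalar function $\phi$. As $B$ is a Jacobian, $\phi$ is constant. Boundedness of $\nabla E(0,\cdot)q_0$ gives $\phi=0$, so this directional derivative of $E(0,\cdot)$ is constant. Boundedness of $E$ then makes it zero, contrary to the hypothesis. Thus $c_0>0$. ∎

## 9. Conclusions

Under (A) and (B), the particle multipliers and the reduced gradient have a deterministic limit for every fixed control and every finite horizon. For Morse interactions among the individuals, this is the limit predicted in [1]. A planar Coulomb singularity adds the operator $-2\pi\kappa\mathcal A$. In the setting of Theorem 3.2, the particle and mean-field adjoint methods therefore return different gradients even as $N\to\infty$, while their costs agree in the limit.

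Our estimates concern controls chosen independently of the sampled initial configuration. They make no assertion about convergence of the minimizers of $\hat J_N$, which depend on that configuration.
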